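# Symbolic Functional Decomposition with Many Factors: NEXP-Completeness at Constant Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** To factorize an ordered binary decision diagram (OBDD) of width $w$ is to write it as a conjunction of OBDDs of smaller width in the same variable order. De Oliveira Oliveira and Van den Broeck showed that the existence of a factorization with $k$ factors can be decided in linear time when both $w$ and $k$ are fixed. We determine the complexity of the problem when only the width is fixed and $k$ is given in binary.

For every sufficiently large constant $w\equiv1\pmod 4$, the problem is NEXP-complete. For every $\varepsilon>0$, it is even NEXP-hard to approximate the least number of factors within $n^{1-\varepsilon}$, where $n$ is the number of variables. A ratio of $O(n)$ is achievable in polynomial space, so the exponent is optimal unless PSPACE = NEXP. We also show that exact two-level logic minimization, with the number of terms given in binary, is NEXP-complete on OBDDs of a fixed constant width.

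## 1 Introduction

A common way to handle a complicated Boolean function is to express it through several simple ones. Logic synthesis writes a function as a disjunction of terms [6], and symbolic verification splits a decision diagram into smaller diagrams [15]. In both settings the kind of component is fixed in advance, and one tries to use few components.

De Oliveira Oliveira and Van den Broeck [7] gave a general framework for such problems. The target is an OBDD [5], and the components come from a class described by a second-order finite automaton [14]. Their algorithms run in time linear in the size of the target when the parameters are fixed. In particular, they decide in time $2^{w^{O(2^k)}}\cdot|D|$ whether an OBDD $D$ of width $w$ is a conjunction of $k$ OBDDs of width $w-1$.

The number $k$ of components is a parameter in all of their decomposition algorithms, although it is the quantity one usually wants to minimize. Bounded width is a strong restriction, so one may hope that it suffices for computing, or at least estimating, the least $k$. In this work we show that it does not.

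### 1.1 Our Results

We study the factorization problem of [7] for a fixed width $w$. All OBDDs read their variables in the same order.

> **Problem name:** Factorization$_w$
> **Given:** An OBDD $D$ of length $n$ and width at most $w$, and a number $k$ in binary.
> **Question:** Are there OBDDs $D_1,\dots,D_k$ of width at most $w-1$ such that $L(D)=L(D_1)\cap\dots\cap L(D_k)$?

Our main result (Theorem 4.2) holds for every sufficiently large $w\equiv 1\pmod 4$. It states that Factorization$_w$ is NEXP-complete, and that the least number of factors is NEXP-hard to approximate within
$$n^{1-\varepsilon}$$
for every $\varepsilon>0$. By the time hierarchy theorem, no polynomial-time algorithm achieves this ratio, and no complexity assumption is needed for that conclusion. The algorithm is asked only for a number of $O(n)$ bits, not for the factors. In the other direction, a ratio of $O(n)$ is achievable in polynomial space (Theorem 4.3).

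We give two applications. The first concerns minimizing the number of terms of a DNF. This problem is NP-complete when the input is a truth table, a result of Masek (see [1]), and $\Sigma_2^p$-complete when the input is a DNF [18, 19]. Implicit minimizers work with decision diagrams instead [6]. We show that for OBDD inputs, with the bound in binary, the problem is NEXP-complete already at constant width (Theorem 6.1). The second application is $n^{1-\varepsilon}$-inapproximability for the generalized juntas of [7], for one fixed class of components (Theorem 6.2).

The proof has two parts. First, we construct hard set cover instances that can be described in bounded width (Section 3). The main difficulty comes afterwards: a factor may be *any* OBDD with one state fewer than the input, and we must force it to behave like one of our sets. We make the input maintain a vector that no useful factor has room to store. The factor must then forget a direction, and we read this direction as its choice of a piece of a set. The words that it confuses as a result are used to check that its successive choices are consistent (Section 5).

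## 2 Preliminaries

### 2.1 Basics

We write $[n]=\{1,\dots,n\}$. Groups act on the right. A quantity is *NEXP-hard to approximate within $g(n)$* if every language in NEXP has a polynomial-time reduction that outputs an instance and a number $k$, where the quantity is at most $k$ for members and greater than $g(n)k$ for non-members.

### 2.2 Ordered Binary Decision Diagrams

As in [7], an OBDD $D$ of length $n$ is a deterministic automaton whose states lie in levels $0,\dots,n$. Level $0$ consists of the initial state. Each state in level $i<n$ has a $0$-successor and a $1$-successor in level $i+1$, and some states in level $n$ are accepting. Unreachable states are discarded. The language of $D$ is $L(D)\subseteq\{0,1\}^n$, and its *width* is the largest size of a level. A state is *live* if an accepting state can be reached from it, and *dead* otherwise.

*Bounded width* means width at most an absolute constant. By the subset construction, a diagram of bounded width may be described nondeterministically.

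For $p\ge2$, let $\operatorname{fac}_p(D)$ be the least number of OBDDs of width at most $p$ whose languages have intersection $L(D)$. Define $\operatorname{cov}_p(D)$ in the same way with unions. A single word has width at most $2$, so both numbers are at most $2^n$. Exchanging accepting and rejecting states exchanges the two quantities. Our constructions are stated for unions.

### 2.3 Two-Prover Games

Let $\Sigma=\{0,1\}^3$ and $\Lambda=\{0,1\}^6$. A *game* $\mathbb G$ is a bipartite multigraph in which every edge $e$ carries maps $\varphi_e,\psi_e:\Sigma\to\Lambda$. Parallel edges carry the same maps. Labels $a$ and $b$ on the left and right endpoints *satisfy* $e$ if $\varphi_e(a)=\psi_e(b)$. The value $\operatorname{val}(\mathbb G)$ is the largest fraction of edges satisfied by a labeling of the vertices.

In the repeated game $\mathbb G^R$, vertices, edges and labels are $R$-tuples, and all $R$ coordinates must be satisfied. We use the parallel repetition theorem for answer sets of size $8$.

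**Theorem 2.1** (Raz [16], Holenstein [10]). *If $\operatorname{val}(\mathbb G)\le1-\gamma$, then $\operatorname{val}(\mathbb G^R)\le(1-\gamma^3/6000)^{R/6}$.*

## 3 Games vs Set Systems

From now on we fix a language $\mathcal L\in\mathrm{NEXP}$ and an input $\xi$. Polynomial bounds may depend on $\mathcal L$, but bounds on width do not.

### 3.1 Games of Bounded Width

**Proposition 3.1.** *To each $\xi$ one can associate a game $\mathbb G$ and a rational $\gamma\ge1/\mathrm{poly}(|\xi|)$ with the following properties.*

1. *The graph is regular, with $V$ vertices on each side. Each edge on its own can be satisfied.*
2. *Vertices are coded by binary strings of a common length $\mathrm{poly}(|\xi|)$. The code of an edge $e$ consists of a header of constant length, which determines $\varphi_e$ and $\psi_e$, followed by the bitwise interleaving of the codes of its endpoints.*
3. *An OBDD of bounded width accepts exactly the edge codes. This OBDD, $V$ and $\gamma$ are computable in polynomial time.*
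4. *If $\xi\in\mathcal L$ then $\operatorname{val}(\mathbb G)=1$. Otherwise $\operatorname{val}(\mathbb G)\le1-\gamma$.*

The proof, which starts from the PCP of Ben-Sasson and Viola [2], is given in Appendix A.

### 3.2 Path Systems

**Definition 3.2.** Let $\Theta$ be a finite set of *instructions*, where each $\theta\in\Theta$ has a partial map $\delta_\theta:\mathbb Z_s\times\{0,1\}\to\mathbb Z_s$. A *path system* of length $n_1$ consists of a universe $U\subseteq\{0,1\}^{n_1}$, given by an OBDD, and relations $C_1,\dots,C_{n_1-1}\subseteq\Theta^2$.

A sequence $\boldsymbol\theta\in\Theta^{n_1}$ is *admissible* if $(\theta_i,\theta_{i+1})\in C_i$ for all $i$. It defines the *set* $S_{\boldsymbol\theta}$ of all words $x$ for which the run $q_0=0$, $q_i=\delta_{\theta_i}(q_{i-1},x_i)$ is defined to the end.

Let $\ell\ge2$. By Theorem 2.1 we can choose $R=O(\gamma^{-3}\log\ell)$ so that $\operatorname{val}(\mathbb G^R)\le1/(8\ell^2)$ whenever $\xi\notin\mathcal L$. Put $t=\ell R$.

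A word of our universe $U$ consists of $t$ *rounds*. Round $i$ is the code of an edge $e_i$ followed by an arbitrary $z_i\in\Lambda$. Thus $U$ has bounded width, and $n_1=t\kappa$, where $\kappa=\mathrm{poly}(|\xi|)$ is the length of a round. We call $(e_1,\dots,e_t)$ the *edge tuple* of the word. The rounds are divided into $\ell$ consecutive *groups* of size $R$.

There are two kinds of sets.

- A *left set* is given by left vertices $u_1,\dots,u_t$ and labels $a_1,\dots,a_t$. A group *matches* if $\varphi_{e_i}(a_i)=z_i$ for all of its rounds $i$. The set contains a word of $U$ if every $e_i$ has endpoint $u_i$ and **no** group matches.
- A *right set* is defined in the same way from right vertices and the maps $\psi_{e_i}$, except that **some** group must match.

These sets are the traces on $U$ of a path system in which $\Theta$ and $s$ are absolute constants. An instruction records the side, the label of the current round, and the role of the current position, including whether it ends a group or the word. At a position of the endpoint on the chosen side, it also prescribes a bit, and its map is undefined on the other bit. The relation $C_i$ enforces the roles of positions $i$ and $i+1$, keeps the side constant, and keeps the label constant within a round. The state in $\mathbb Z_s$ stores the current header, whether the current group matches so far, and whether an earlier group matched. A sequence that prescribes an invalid vertex code has empty trace on $U$.

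**Lemma 3.3.** *This path system has the following properties.*

1. *If $\xi\in\mathcal L$, then $2V^t$ sets cover $U$.*
2. *Suppose $\xi\notin\mathcal L$, and take at most $\ell V^t/8$ sets. Then at least $3/4$ of all edge tuples occur in a word of $U$ that lies in none of these sets.*
3. *Fix instructions $\theta_i$ for the positions of one round, with consecutive ones related by $C_i$. Consider the words $x\in U$ such that, at each position $i$ of the round, $\delta_{\theta_i}(q,x_i)$ is defined for some $q$. At most a $1/V$ fraction of the edges occur in this round of such words.*

*Proof.* (1) Take a labeling that satisfies all edges, and use it for every tuple of left vertices and every tuple of right vertices. For any word of $U$, the same groups match on both sides. So the word lies in one of the two sets belonging to its endpoints.

(2) The chosen sets give each vertex tuple a list of label tuples. For a uniformly random edge tuple, the left and right endpoint tuples are each uniform, by regularity. The expected total length of their two lists is at most $\ell/8$. Hence, with probability at least $7/8$, both lists have length at most $\ell$.

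Truncate or pad every list to length exactly $\ell$, and denote the lists at the two endpoint tuples by $a^1,\dots,a^\ell$ and $b^1,\dots,b^\ell$. For each round $i$ of group $j$, put $z_i=\varphi_{e_i}(a^j_i)$. Suppose that neither list was truncated. Then the resulting word is in no chosen left set, since group $j$ matches for $a^j$. If it is in a chosen right set, then for some $j,j'$ the labels $a^j$ and $b^{j'}$ satisfy all edges of group $j$.

For fixed $j,j'$, this last event has probability at most $\operatorname{val}(\mathbb G^R)$, as one sees by fixing the edges outside group $j$. So the word is covered with probability at most $1/8+\ell^2/(8\ell^2)=1/4$.

(3) The instructions prescribe a side and the entire code of the endpoint on that side. A vertex is incident with a $1/V$ fraction of the edges. ∎

## 4 OBDD Factorization

The next theorem, proved in Section 5, transfers the gap of Lemma 3.3 to covers by arbitrary OBDDs of width $w-1$.

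**Theorem 4.1.** *There is an absolute constant $w_0$ such that the following holds for every fixed $w\ge w_0$ with $w\equiv1\pmod4$. Given $\xi$ and $\ell\ge2$, one can compute in time $\mathrm{poly}(|\xi|,\ell)$ a number $k$ and an OBDD $D$ of width at most $w$ and length $n\le\ell\cdot\mathrm{poly}(|\xi|,\log\ell)$ such that*

1. *if $\xi\in\mathcal L$, then $\operatorname{cov}_{w-1}(D)\le k$;*
2. *if $\xi\notin\mathcal L$, then $\operatorname{cov}_{w-1}(D)>\ell k/288$.*

Our main result follows by choosing $\ell$ large.

**Theorem 4.2.** *Let $w\ge w_0$ and $w\equiv1\pmod4$. Then Factorization$_w$ is NEXP-complete. For every $\varepsilon>0$, the number $\operatorname{fac}_{w-1}(D)$ is NEXP-hard to approximate within $n^{1-\varepsilon}$ on OBDDs of width at most $w$.*

*Proof.* Take $\ell=(|\xi|+2)^c$ for a constant $c$ large enough that $\ell/288\ge n^{1-\varepsilon}$, and complement the OBDD of Theorem 4.1. This proves both hardness claims. For membership in NEXP, guess at most $\min(k,2^n)$ factors and check the equality on all $2^n$ words. ∎

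**Theorem 4.3.** *For every fixed $w\ge3$, given an OBDD $D$ of length $n$, one can compute in polynomial space a number between $\operatorname{fac}_{w-1}(D)$ and $O(n)\cdot\operatorname{fac}_{w-1}(D)$.*

*Proof.* Form a set cover instance whose elements are the words rejected by $D$. Each OBDD $F$ of width at most $w-1$ with $L(D)\subseteq L(F)$ contributes the set of words it rejects. The inclusion can be tested by the product construction. Hence the incidence matrix has $2^{O(n)}$ entries, each computable in polynomial time.

Berger, Rompel and Shor [3] give a deterministic NC algorithm that approximates set cover within a factor logarithmic in the number of elements. An NC algorithm can be simulated in polylogarithmic space. We run it on our instance and recompute matrix entries on demand. ∎

Consequently, the ratio in Theorem 4.2 cannot be raised to a sufficiently large multiple of $n$ unless PSPACE = NEXP.

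## 5 Proof of Theorem 4.1

Let $D$ be an OBDD of width at most $w$. A *part* of $D$ is an OBDD $F$ of width at most $w-1$ with $L(F)\subseteq L(D)$. For a state $\omega$ of $F$, let $X(\omega)$ be the set of states of $D$ reached by the words that lead $F$ to $\omega$. We will repeatedly use the following consequence of the inclusion:

> $(*)$ Every suffix accepted by $F$ from $\omega$ is accepted by $D$ from every state in $X(\omega)$.

### 5.1 Mixing Blocks

Let a finite group $H$ act on a set of states. A *mixing block* for $H$ with parameter $M$ is a segment of $D$ consisting of $M+1$ *steps*. Each step has one variable for every $h\in H$. Reading $1$ at this variable applies $h$ to the state, and reading $0$ does nothing.

To *play* $h$ in a step is to set only the variable of $h$ to $1$. A *test* for the block plays elements $h_1,\dots,h_M$ and then $(h_1\cdots h_M)^{-1}$. A test therefore leaves the state of $D$ unchanged. In a *random test*, $h_1,\dots,h_M$ are independent and uniform.

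Let $\omega$ be a state of a part $F$ at the beginning of a step, and let $\omega^h$ be the state reached by playing $h$. Call $\omega$ *stable* if, for every $h\in H$, the state $\omega^h$ is live and $X(\omega^h)=X(\omega)h$.

Run a test from all states of $F$ at the beginning of the block. The test is *good for $F$* if there is a step at whose beginning every one of these runs is in a dead or stable state. Otherwise it is *bad*.

**Lemma 5.1.** *For $0<\beta\le1/2$ there is $M=O(\log(1/\beta))$ such that, for every part $F$, a random test is bad with probability at most $\beta$. The implied constant depends only on $w$ and $|H|$.*

*Proof.* Give a live state $\omega$ the weight $|X(\omega)|$, and a dead state the weight $w+1$. Since $X(\omega^h)\supseteq X(\omega)h$ and $h$ is a permutation, weights do not decrease along a run. There are at most $w$ runs, so their total weight increases at most $w(w+1)$ times.

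If some run is in a live state that is not stable, then some choice of the next element increases the total weight. Before each random step, designate such an element if one exists, and an arbitrary element otherwise. A bad test plays the designated element at most $w(w+1)$ times. The number of designated elements played is binomial with parameters $M$ and $1/|H|$, and the claim follows from the Chernoff bound. ∎

### 5.2 The Construction

We use the path system of Section 3.2. Fix a prime $\pi\ge2s$, and put
$$Z=\mathbb F_\pi^{\,\Theta\times\mathbb Z_s},\qquad N=s|Z|/\pi .$$
Then $2N\le|Z|$. Let $A_{\theta,q}\subseteq Z$ be the coordinate axis indexed by $(\theta,q)$, and let $\sigma$ be the permutation of coordinates that sends $A_{\theta,q}$ to $A_{\theta,q+1}$. Let $G$ be the group of maps
$$(\zeta,c)\mapsto(\sigma^j\zeta+\zeta',\ c+j)\qquad(j\in\mathbb Z_s,\ \zeta'\in Z)$$
on $Z\times\mathbb Z_s$. The maps with $j=0$ are the *translations*.

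We first describe an *inner diagram* $D_0$, and then turn it into $D$. The inner diagram has a rejecting sink $\bot$ and an accepting sink $\top$. It consists of $n_1$ main stages followed by $J$ tail stages.

**Main stages.** Besides the sinks there are two kinds of states, each holding a *register* $(\zeta,c)\in Z\times\mathbb Z_s$:

- *plain states* $(d;\zeta,c)$, where $d$ is a state of the OBDD for $U$;
- *audit states* $\langle\theta,q;\zeta,c\rangle$, where $\theta\in\Theta$ and $q\in\mathbb Z_s$.

The initial state is the plain state with the initial $d$ and register $(0,0)$. Stage $i$ begins with a mixing block in which $G$ acts on the register. It then reads one bit $x_i$ and moves as follows.

| State | Condition | Successor |
|---|---|---|
| plain or audit | $c\ne0$ | $\top$ |
| $(d;0,0)$ | $d'$ is the $x_i$-successor of $d$ | $(d';0,0)$ |
| $(d;\zeta,0)$ | $0\ne\zeta\in A_{\theta,q}$, $\delta_\theta(q,x_i)$ is defined, and $q=0$ if $i=1$ | $\langle\theta,\delta_\theta(q,x_i);0,0\rangle$ |
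| $\langle\theta',q;\zeta,0\rangle$ | $\zeta=0$, or $\zeta\in A_{\theta,q}$ with $(\theta',\theta)\in C_{i-1}$ | $\top$ |

In all other cases a plain or audit state moves to $\bot$. In the last main stage the successors are renamed: plain states with accepting $d'$ become a single state $\mathsf{go}$, and all other successors except $\bot$ become $\top$.

**Tail stages.** Let $J$ be the total number of variables in the main stages. A tail stage reads a bit $a$ and moves from $\mathsf{go}$ to the state $[a,0]$. A mixing block follows, in which $\mathbb Z_N$ acts by addition on the second coordinate of the states $[a,y]$. The stage then reads a bit $a'$. The state $[a',0]$ returns to $\mathsf{go}$, and all other states $[a,y]$ move to $\bot$. After the last stage, $\mathsf{go}$ and $\top$ accept.

The tail multiplies the cost of covering words that reach $\mathsf{go}$, so that words reaching $\top$ become negligible.

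**The outer diagram.** Let $Q$ be the set of state names of $D_0$ other than $\bot$. Its size is bounded by an absolute constant. Let $m$ be the largest integer with $N\binom m2<w-1$. For sufficiently large $w$,
$$m\ge6,\qquad |Q|\,m\le N\binom m2<w-1\le2N\binom m2.\tag{1}$$

The diagram $D$ begins with a *start stage*. It moves to $\bot$ if its first variable is $1$. Otherwise it enters the state $0$ of the group $K=\mathbb Z_2^2\times\mathbb Z_{(w-1)/4}$, and reads a mixing block in which $K$ acts on itself. On one further variable, whose value is ignored, the four elements of $K_0=\mathbb Z_2^2\times\{0\}$ move to the initial state of $D_0$ paired with the *markers* $1,2,3,4$, respectively. All other elements of $K$ move to $\bot$.

From then on the states of $D$ lie in $(Q\times[m])\cup\{\bot\}$, and the first component runs $D_0$. We take the mixing blocks of the main and tail stages to be blocks for $G\times\mathrm{Sym}(m)$ and $\mathbb Z_N\times\mathrm{Sym}(m)$. The second factor permutes the marker and is ignored by $D_0$. Finally, $D$ accepts if $D_0$ accepts and the marker is at most $m-2$. By (1), $D$ has width at most $w$.

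**Parameters.** Using Lemma 5.1, choose the block lengths so that the probability of a bad test is at most
$$\frac1{\ell n_1V}\ \text{ in main stages},\qquad\frac1{4J}\ \text{ in tail stages},\qquad\frac1{\ell V^t2^J}\ \text{ in the start stage}.\tag{2}$$
Then $J=O(n_1\log(\ell n_1V))$. Since $\log V\le\kappa$, the total length is $n=O(J\log J)\le\ell\cdot\mathrm{poly}(|\xi|,\log\ell)$. We put
$$k=18\,V^t2^J.$$

### 5.3 Small Covers

**Lemma 5.2.** *If $\xi\in\mathcal L$, then $\operatorname{cov}_{w-1}(D)\le k$.*

*Proof.* We first cover $L(D_0)$ by at most $3V^t2^J$ OBDDs, each with at most $N$ states per level besides a rejecting sink.

For an admissible $\boldsymbol\theta$ and $\mathbf a\in\{0,1\}^J$, define $F_{\boldsymbol\theta,\mathbf a}$ as follows. It enters main stage $i$ with a value $q\in\mathbb Z_s$, initially $0$. Let $(\zeta,c)$ be the image of $(0,0)$ under the portion of the mixing block read so far. The diagram stores only
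$$\tilde q=q+c\qquad\text{and}\qquad\zeta+A_{\theta_i,\tilde q}.$$
These data can be updated under $G$, and they take $s|Z|/\pi=N$ values. On reading $x_i$, the diagram rejects unless $\zeta\in A_{\theta_i,\tilde q}$ and $\delta_{\theta_i}(\tilde q,x_i)$ is defined. The latter is its new value of $q$. In tail stage $j$, it requires both bits to equal $a_j$ and the sum in $\mathbb Z_N$ to be zero.

Consider a word accepted by $F_{\boldsymbol\theta,\mathbf a}$. We claim that $D_0$ enters main stage $i$ in $\top$, in a plain state with zero register, or in $\langle\theta_{i-1},q;0,0\rangle$. Indeed, if the block ends with $c\ne0$, then $D_0$ moves to $\top$. If it ends with $c=0$, then $\tilde q=q$, so one of the last three rows of the table applies to any plain or audit state, and the claim is preserved. Thus $D_0$ reaches $\mathsf{go}$ or $\top$, and then passes the tail. Hence $L(F_{\boldsymbol\theta,\mathbf a})\subseteq L(D_0)$.

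Conversely, consider a word of $L(D_0)$ that reaches $\mathsf{go}$. Its run stays in plain states throughout the main stages. So every main block ends with register $(0,0)$, and $x=x_1\cdots x_{n_1}\in U$. The word is accepted by $F_{\boldsymbol\theta,\mathbf a}$ whenever $x\in S_{\boldsymbol\theta}$ and $\mathbf a$ lists its tail bits. By Lemma 3.3(1), $2V^t2^J$ diagrams cover all such words.

Every other word of $L(D_0)$ is in $\top$ after its first $J$ variables. We use one diagram for each such prefix, accepting all its continuations. This adds at most $2^J$ diagrams.

Now take one of these diagrams $F_0$ and one of the six pairs $\{g,g'\}\subseteq K_0$. The pair is a coset of a subgroup of order $2$. Define a diagram that checks the first variable, follows the start block modulo this subgroup, and continues only if it ends in $\{g,g'\}$. It then runs $F_0$ while tracking the unordered pair of markers coming from $g$ and $g'$. It accepts if $F_0$ accepts and both markers are at most $m-2$.

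This diagram accepts only words of $L(D)$. Its width is at most $\max\{(w-1)/2,\ N\binom m2\}+1\le w-1$. Finally, take a word of $L(D)$ whose start block ends in $g$. At most two of the other three elements of $K_0$ lead to a final marker above $m-2$, so a suitable $g'$ exists. We have covered $L(D)$ with at most $6\cdot3V^t2^J=k$ parts. ∎

### 5.4 The Structure of a Part

Fix an arbitrary part $F$. Words beginning with $1$ are rejected, so $F$ has a dead state in every level after level $0$. It therefore has at most $w-2$ live states per level.

A *test word* for $x\in U$ is formed as follows. Its first variable and the ignored variable are $0$, every mixing block contains a test, the main stages read the bits of $x$, and the two bits of each tail stage are equal. Every test word belongs to $L(D)$.

After the start stage, call a state $\omega$ of $F$ *loaded* if two different markers occur in $X(\omega)$. For live $\omega$, let $X_0(\omega)\subseteq Q$ be the projection of $X(\omega)$ to the first component.

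**Lemma 5.3.** *If $F$ accepts a test word whose start test is good for $F$, then all states of its run after the start stage are loaded.*

*Proof.* The run passes through a stable state $\omega$ in the start block. If $X(\omega)$ were a singleton, the sets $X(\omega^h)$ for $h\in K$ would be distinct. This would give $w-1$ live states in one level, so $|X(\omega)|\ge2$.

By $(*)$, no state of $X(\omega)$ is led to $\bot$ by the rest of the word. Two of them therefore receive different markers. These markers remain different, because they undergo the same permutations. ∎

Tracking the markers leaves a loaded part with little room for anything else.

**Lemma 5.4.** *Fix a good test for a block of a main or tail stage. There is a family $\mathcal Y$ of fewer than $2N$ subsets of $Q$, invariant under $G$ or $\mathbb Z_N$ respectively, with the following property. Whenever the test leads $F$ from a loaded state $\omega$ to a live state $\omega'$, some $Y\in\mathcal Y$ satisfies*
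$$X_0(\omega)\subseteq Y\subseteq X_0(\omega').$$
*The family depends only on $F$, the block and the test.*

*Proof.* Consider the first step witnessing that the test is good. At its beginning, each run of the stated kind is in a stable, loaded state $\omega^*$. Let $\mathcal Y$ be the union of the orbits of the sets $X_0(\omega^*)$.

At least $2$ markers occur in $X(\omega^*)$, and by $(*)$ at most $m-2$ occur. So this set of markers has at least $\binom m2$ images under $\mathrm{Sym}(m)$. The two factors of the group act independently. By stability, each $Y\in\mathcal Y$ is therefore the projection $X_0$ of at least $\binom m2$ different live states at the end of the step. Hence $|\mathcal Y|\binom m2\le w-2$, and (1) gives $|\mathcal Y|<2N$.

For a given run, let $Y$ be the image of $X_0(\omega^*)$ under the rest of the test. Then $Y\subseteq X_0(\omega')$. The product of the entire test is the identity, so also $X_0(\omega)\subseteq Y$. ∎

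**Lemma 5.5.** *Fix all tests and all tail bits, with the start test good for $F$. Let $W$ be the set of words $x\in U$ whose test word is accepted by $F$. Call a round* bad *if one of its main stages has a bad test for $F$.*

1. *If no round is bad, then $W$ is empty or contained in one set of the path system.*
2. *If $b$ rounds are bad, then at most a $V^{b-t}$ fraction of all edge tuples occur in $W$.*

*Proof.* Assume $W\neq\emptyset$. Let $x\in W$, and let $i$ be a main stage with a good test. Lemmas 5.3 and 5.4 give a set $Y\in\mathcal Y$ for the run on the test word of $x$. This set contains the plain state $(d;0,0)$ in which $D_0$ enters the stage. By $(*)$, the bit $x_i$ sends no state of $Y$ to $\bot$.

The translations that fix $Y$ form a subspace of $Z$. This subspace is nonzero, because $|\mathcal Y|<2N\le|Z|$. For each of its vectors $\zeta$ we have $(d;\zeta,0)\in Y$, so by the table $\zeta$ lies on a coordinate axis. A nonzero subspace contained in the union of the axes is a single axis, say $A_{\theta,q}$. The table also shows that $\delta_\theta(q,x_i)$ is defined, and that $q=0$ if $i=1$.

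We claim that $\theta$ does not depend on $x$. For $j\in\mathbb Z_s$, the image of $Y$ under $(\zeta,c)\mapsto(\sigma^j\zeta,c+j)$ has translation stabilizer $A_{\theta,q+j}$. These $s$ stabilizers are distinct, and each image has $|Z|/\pi$ translates. So the orbit of $Y$ has $N$ members and determines $\theta$. Since $|\mathcal Y|<2N$, the family $\mathcal Y$ contains only one such orbit, which proves the claim. We write $\theta_i$ for this instruction and $q_{i-1}(x)$ for $q$.

Suppose that stages $i$ and $i+1$ both have good tests. The table sends the states $(d;\zeta,0)\in Y$ with $0\ne\zeta\in A_{\theta_i,q_{i-1}(x)}$ to $\langle\theta_i,q';0,0\rangle$, where $q'=\delta_{\theta_i}(q_{i-1}(x),x_i)$. So this audit state belongs to the set $Y'$ of stage $i+1$. As $Y'$ is invariant under $A_{\theta_{i+1},q_i(x)}$, it also contains $\langle\theta_i,q';\zeta',0\rangle$ for a nonzero $\zeta'$ on that axis. This state is not sent to $\bot$, so the last row of the table gives
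$$q_i(x)=\delta_{\theta_i}(q_{i-1}(x),x_i)\qquad\text{and}\qquad(\theta_i,\theta_{i+1})\in C_i.$$

If no round is bad, it follows that $\boldsymbol\theta$ is admissible and $W\subseteq S_{\boldsymbol\theta}$. In general, Lemma 3.3(3) applies to each of the $t-b$ rounds that are not bad, which proves (2). ∎

### 5.5 Main Development

Lemma 5.2 proves the first claim of Theorem 4.1. For the second, suppose that $\xi\notin\mathcal L$ and that a family $\mathcal F$ of parts covers $L(D)$, where
$$|\mathcal F|\le\ell k/288=\ell V^t2^J/16.$$
We construct a test word that no part in $\mathcal F$ accepts.

**The start stage.** By (2) and a union bound, some start test is good for every part in $\mathcal F$. Fix it.

**The tail stages.** Consider a part $F\in\mathcal F$ and a tail stage with a test that is good for $F$. Call a bit $a$ *allowed* if the family $\mathcal Y$ of Lemma 5.4 contains a set $Y$ with $Y\setminus\{\top\}=\{[a,0]\}$. The orbit of such a set has $N$ members and determines $a$. So at most one bit is allowed.

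If $F$ accepts a test word with bit $a$ in this stage, then $a$ is allowed. Indeed, the set $Y$ of its run contains $[a,0]$, and by $(*)$ it contains no other state except possibly $\top$.

Choose the tail tests and tail bits independently at random. Call $F$ *compatible* if, in every tail stage, the test is bad for $F$ or the bit is allowed. This happens with probability at most
$$\Big(\frac12+\frac1{4J}\Big)^J\le2\cdot2^{-J}.$$
Fix a choice with at most $\ell V^t/8$ compatible parts. Only these parts can accept a test word with our start and tail.

**The main stages.** Choose the main tests independently at random. For a compatible part, let $b$ be its number of bad rounds. Rounds are bad independently, each with probability at most $\kappa/(\ell n_1V)=1/(\ell tV)$. Therefore
$$\mathbb E\big[V^{b}\,\mathbf 1_{b\ge1}\big]\le\sum_{j\ge1}\binom tj\Big(\frac1{\ell t}\Big)^j\le e^{1/\ell}-1\le\frac2\ell.$$
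By Lemma 5.5(2), the expected fraction of edge tuples that occur in a test word accepted by a compatible part with a bad round is at most
$$\frac{\ell V^t}8\cdot V^{-t}\cdot\frac2\ell=\frac14.$$
Fix main tests for which this fraction is at most $1/4$.

By Lemma 5.5(1), the words of $U$ whose test words are accepted by the remaining compatible parts lie in at most $\ell V^t/8$ sets of the path system. By Lemma 3.3(2), at least $3/4$ of the edge tuples occur in a word of $U$ outside these sets. We can thus choose such a word $x$ whose edge tuple is not among the quarter above. The test word of $x$ belongs to $L(D)$ and to no part in $\mathcal F$. This contradiction proves Theorem 4.1. ∎

## 6 Applications

### 6.1 Two-Level Logic Minimization

> **Problem name:** MinDNF$_w$
> **Given:** An OBDD $D$ of width at most $w$, and a number $k$ in binary.
> **Question:** Does the function of $D$ have a DNF with at most $k$ terms?

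**Theorem 6.1.** *For every sufficiently large constant $w$, MinDNF$_w$ is NEXP-complete. The same holds for CNFs and clauses.*

*Proof.* Membership is shown as in Theorem 4.2, and the statement for CNFs follows by complementation. For hardness, take the game of Proposition 3.1, and append to every vertex code a bit that makes its weight even.

We consider words $(\alpha,\beta,u,v)$ of length $n'$, where $\alpha,\beta\in\{0,1\}^\Sigma$, and $u,v$ are interleaved strings of the length of a vertex code. For each edge $e$ and each $B\subseteq\Lambda$, let $x_{e,B}$ be the word in which $u,v$ are the endpoints of $e$ and
$$\alpha_a=1\iff\varphi_e(a)\in B,\qquad\beta_b=1\iff\psi_e(b)\notin B.$$
Let $P$ be the set of all words $x_{e,B}$. It has bounded width, since a diagram can guess $B$ and the header of $e$.

Let $P'$ consist of the words in which $\alpha\ne0$ and $u$ has even weight, or $\beta\ne0$ and $v$ has even weight. This set also has bounded width. Since every edge can be satisfied, $P\subseteq P'$.

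A *left term* fixes $u$ to a string of even weight and one variable $\alpha_a$ to $1$. *Right terms* are defined in the same way from $v$ and $\beta$. All these terms are implicants of $P'$.

Conversely, let $C$ be an implicant of $P'$ that contains a word of $P$. In this word, set all $\alpha$- and $\beta$-variables that are free in $C$ to $0$, and flip one free variable in each of $u$ and $v$ that has one. The result lies in $P'$. Say that it has $\alpha\ne0$ and $u$ of even weight. Then $C$ fixes all of $u$ and fixes some $\alpha_a$ to $1$. Hence $C$ is contained in a left term, or symmetrically in a right term.

Let $\tau$ be the least number of implicants of $P'$ that cover $P$. We claim that $\tau\le2V$ if and only if $\operatorname{val}(\mathbb G)=1$. A satisfying labeling gives one term per vertex, and these terms cover $P$. For the converse, take a cover by at most $2V$ left and right terms. The words $x_{e,\Lambda}$ and $x_{e,\emptyset}$ force a term for every vertex, so the cover assigns exactly one label to each. If the endpoints of $e$ have labels $a$ and $b$, then the word $x_{e,B}$ with $B=\Lambda\setminus\{\varphi_e(a)\}$ is covered only if $\psi_e(b)=\varphi_e(a)$. This proves the claim.

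Finally, for $y\in\{0,1\}^{n'+2}$, let $g(x,y)=1$ if $x\in P'\setminus P$, or if $x\in P$ and $y$ has odd weight. The function $g$ has bounded width. Its least number of terms satisfies
$$2^{n'+1}\tau\ \le\ \operatorname{dnf}(g)\ \le\ 2^{n'+1}\tau+2^{n'}.$$
For the lower bound, an implicant of $g$ containing a point $(x,y)$ with $x\in P$ must fix all of $y$, and its $x$-part is an implicant of $P'$. So each odd $y$ needs $\tau$ terms of its own. For the upper bound, use an optimal cover of $P$ for each odd $y$, and one term with $y$ free for each $x\in P'\setminus P$.

Thus $\xi\in\mathcal L$ if and only if $\operatorname{dnf}(g)\le2^{n'+2}V+2^{n'}$. ∎

### 6.2 Generalized Juntas

A second-order finite automaton $\mathcal A$ reads an OBDD of fixed width as its sequence of layers of transitions. It defines the class $\mathcal F(\mathcal A)$ of functions computed by the OBDDs it accepts [14]. Following [7], a function is a *$(k,\mathcal F(\mathcal A))$-junta* if it is a Boolean combination of $k$ members of this class.

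**Theorem 6.2.** *There are a fixed second-order finite automaton $\mathcal A$ and a constant $w$ with the following property. For every $\varepsilon>0$, the least $k$ for which a given OBDD of width at most $w$ computes a $(k,\mathcal F(\mathcal A))$-junta is NEXP-hard to approximate within $n^{1-\varepsilon}$.*

*Proof.* A path system of Section 3.2 is described by a sequence $\Delta$ over a fixed finite alphabet. Here $\Delta_i$ records $C_i$ and the $i$-th layer of the OBDD for $U$, together with the accepting states if $i$ is last.

Let $f_\Delta$ accept the words $0\,\Delta_1x_1\cdots\Delta_{n_1}x_{n_1}$ with $x\in U$, where each $\Delta_i$ is written in binary. For admissible $\boldsymbol\theta$, let $f_{\Delta,\boldsymbol\theta}$ accept those of them with $x\in S_{\boldsymbol\theta}$. All these functions have bounded width. The layers of the natural OBDD for $f_{\Delta,\boldsymbol\theta}$ in its $i$-th segment are determined by $\Delta_i$, $\theta_i$ and the set of states reachable so far. A finite automaton can guess $\Delta_i$ and $\theta_i$, maintain this set, and check admissibility. So the functions $f_{\Delta,\boldsymbol\theta}$, taken over all $\Delta$ and all admissible $\boldsymbol\theta$, form a class $\mathcal F(\mathcal A)$ for a fixed $\mathcal A$.

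A cover of $U$ by $k$ sets expresses $f_\Delta$ as a disjunction of $k$ members of the class. Conversely, suppose that $f_\Delta$ is a Boolean combination of $k$ members. Words beginning with $1$ are rejected by $f_\Delta$ and by all members. So every word accepted by $f_\Delta$ is accepted by one of the $k$ members, which must have the same $\Delta$. This yields a cover of $U$ by at most $k$ sets.

Lemma 3.3 now gives a gap of $\ell/16$ at length $\ell\cdot\mathrm{poly}(|\xi|,\log\ell)$. We choose $\ell$ as in Theorem 4.2. ∎

## 7 Conclusion and Related Work

We have shown that the number of factors cannot be removed from the parameters in the factorization algorithm of [7]. For the constant widths of Theorem 4.2, approximating this number is NEXP-hard up to ratio $n^{1-\varepsilon}$ and possible in polynomial space at ratio $O(n)$.

Feigenbaum, Kannan, Vardi and Viswanathan [8] and Veith [20] showed that problems on structures encoded by OBDDs can be exponentially harder than their explicit versions. Sawitzki [17] studied this effect with the width as a parameter. In those settings a reduction is free to specify the encoded structure. In ours, the available sets are all narrower OBDDs, or all terms, that fit inside the input. Hardness results for choosing a variable order, such as [4], concern a different question, since our order is fixed.

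Factorization of deterministic finite automata was introduced by Kupferman and Mosheiff [12]. They, and Jecker, Mazzocchi and Wolf [11], describe factors of permutation automata through orbits of sets of states. Our mixing blocks recover such orbits for factors whose transitions may change at every level. The reduction from games to set cover follows the scheme of Lund and Yannakakis [13], with their partition systems replaced by a condition of bounded width. The use of parity to make don't-care points negligible in Theorem 6.1 follows work on truth-table minimization [1, 9], and the tail stages adapt the same idea.

Several questions remain open. Our width constants are large, and we do not know the smallest width at which either problem becomes hard. Our hard instances need exponentially many factors, so they do not settle the case where $k$ is given in unary. Finally, Theorem 6.1 concerns exact minimization, and we do not know whether it extends to constant approximation ratios.

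## References

1. E. Allender, L. Hellerstein, P. McCabe, T. Pitassi, M. Saks. Minimizing disjunctive normal form formulas and AC⁰ circuits given a truth table. *SIAM J. Comput.* 38(1), 2008.
2. E. Ben-Sasson, E. Viola. Short PCPs with projection queries. *ICALP*, 2014.
3. B. Berger, J. Rompel, P. Shor. Efficient NC algorithms for set cover with applications to learning and geometry. *J. Comput. Syst. Sci.* 49(3), 1994.
4. B. Bollig. On the minimization of (complete) ordered binary decision diagrams. ECCC TR14-167, 2014.
5. R. Bryant. Symbolic Boolean manipulation with ordered binary-decision diagrams. *ACM Comput. Surv.* 24(3), 1992.
6. O. Coudert. Two-level logic minimization: an overview. *Integration* 17(2), 1994.
7. M. de Oliveira Oliveira, W. Van den Broeck. Symbolic functional decomposition: a reconfiguration approach. arXiv:2601.08354, 2026.
8. J. Feigenbaum, S. Kannan, M. Vardi, M. Viswanathan. The complexity of problems on graphs represented as OBDDs. *Chicago J. Theor. Comput. Sci.*, 1999.
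9. V. Feldman. Hardness of approximate two-level logic minimization and PAC learning with membership queries. *J. Comput. Syst. Sci.* 75(1), 2009.
10. T. Holenstein. Parallel repetition: simplification and the no-signaling case. *Theory Comput.* 5, 2009.
11. I. Jecker, N. Mazzocchi, P. Wolf. Decomposing permutation automata. *CONCUR*, 2021.
12. O. Kupferman, J. Mosheiff. Prime languages. *MFCS*, 2013.
13. C. Lund, M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM* 41(5), 1994.
14. A. A. de Melo, M. de Oliveira Oliveira. Second-order finite automata. *CSR*, 2020.
15. A. Narayan, J. Jain, M. Fujita, A. Sangiovanni-Vincentelli. Partitioned ROBDDs: a compact, canonical and efficiently manipulable representation for Boolean functions. *ICCAD*, 1996.
16. R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27(3), 1998.
17. D. Sawitzki. The complexity of problems on implicitly represented inputs. *SOFSEM*, 2006.
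18. C. Umans. The minimum equivalent DNF problem and shortest implicants. *J. Comput. Syst. Sci.* 63(4), 2001.
19. C. Umans, T. Villa, A. Sangiovanni-Vincentelli. Complexity of two-level logic minimization. *IEEE Trans. CAD* 25(7), 2006.
20. H. Veith. How to encode a logical structure by an OBDD. *CCC*, 1998.

## A Omitted Proofs

We prove Proposition 3.1 from the following consequence of [2, Theorem 1.1].

**The PCP of Ben-Sasson and Viola.** *For $\mathcal L\in\mathrm{NEXP}$, one can compute from $\xi$ in polynomial time maps $q_1,\dots,q_h:\mathbb F_2^r\to\mathbb F_2^r$ and a 3CNF $\Phi$ on $h$ variables, with the following properties. Every output bit of $q_j$ is an input bit, its negation, or a constant. If $\xi\in\mathcal L$, then some $\Pi:\mathbb F_2^r\to\{0,1\}$ satisfies $\Phi(\Pi(q_1\rho),\dots,\Pi(q_h\rho))$ for all $\rho$. Otherwise every $\Pi$ satisfies it for at most half of the points $\rho$.*

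We use only that the maps $q_j$ are affine, and we may assume $r\ge2$.

**Step 1: Bijective queries.** Order the maps $q_j$ by nondecreasing rank. Kernels refer to their linear parts. For $i<j$, let $S_{ij}=\{\rho:q_j\rho\in\operatorname{im}q_i\}$.

If $S_{ij}\ne\emptyset$, one can compute an affine bijection $B_{ij}$ of $\mathbb F_2^r$ with $q_iB_{ij}\rho=q_j\rho$ for all $\rho\in S_{ij}$. To do so, choose affine sections $s_i,s_j$ of $q_i,q_j$ over $\operatorname{im}q_i\cap\operatorname{im}q_j$, and a linear injection $\iota:\ker q_j\to\ker q_i$. The map $s_j(a)+v\mapsto s_i(a)+\iota(v)$ is an affine injection on $S_{ij}$, so it extends to an affine bijection.

Impose the following conditions on tables $T_1,\dots,T_h:\mathbb F_2^r\to\{0,1\}$:

- (a) $\Phi(T_1(\rho),\dots,T_h(\rho))$ holds.
- (b) $T_j(\rho)=T_j(\rho+v)$, for each $j$ and each vector $v$ in a fixed basis of $\ker q_j$.
- (c) If $\rho\in S_{ij}$ then $T_j(\rho)=T_i(B_{ij}\rho)$, for each $i<j$.

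If $\xi\in\mathcal L$, the tables $T_j=\Pi\circ q_j$ satisfy all conditions at every point.

Conversely, suppose that each condition fails with probability less than $\eta_0=1/(4h^2(r+1))$ over a uniform $\rho$. By (b) and a union bound, $\Pr[T_j(\rho)\ne T_j(\rho+v)]\le r\eta_0$ for every $v\in\ker q_j$. Taking majorities on the fibers of $q_j$ therefore gives a function $\Pi_j$ with $\Pr[T_j(\rho)\ne\Pi_j(q_j\rho)]\le r\eta_0$.

Define $\Pi(a)=\Pi_i(a)$ for the least $i$ with $a\in\operatorname{im}q_i$, and arbitrarily if there is no such $i$. By (c), and because each $B_{ij}$ preserves the uniform distribution,
$$\Pr[T_j(\rho)\ne\Pi(q_j\rho)]\le h(r+1)\eta_0.$$
By (a), the proof $\Pi$ is rejected with probability less than $\eta_0+h^2(r+1)\eta_0\le1/2$. So $\xi\in\mathcal L$.

Each condition is a conjunction of polynomially many clauses, whose literals are table entries, their negations, and nonconstant affine forms in $\rho$. Merge the tables into one table $T(j,\rho)$, with the index $j$ written as a vector in $\mathbb F_2^{\lceil\log h\rceil}$. At the point $(j',\rho)$, replace an entry $T_j(B\rho)$ by $T(j'+j,B\rho)$, and add the bits of $j'$ as literals to every clause. The clause is then nontrivial only for $j'=0$.

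After renaming $r$, we have one table $T$ on $\mathbb F_2^r$ and polynomially many clauses. Their literals have the form $T(B\rho)$, $\neg T(B\rho)$ or $(B\rho)_1$, where $B$ is an affine bijection. If $\xi\in\mathcal L$, some $T$ satisfies all clauses everywhere. Otherwise every $T$ violates some clause on at least an $\eta$ fraction of the points, for an explicit $\eta\ge1/\mathrm{poly}(|\xi|)$.

**Step 2: A program with three tables.** Call the following maps *elementary*: the identity, the cyclic shift of coordinates, the exchange of $\rho_1$ and $\rho_2$, the addition of $\rho_2$ to $\rho_1$, and the negation of $\rho_1$. By Gaussian elimination, every affine bijection is a product of $\mathrm{poly}(r)$ elementary maps.

We check the clauses by a straight-line program on tables $T,Y,W$. For each clause, the program first sets $W\leftarrow0$. For each literal, it loads $T$, $\neg T$ or $\rho\mapsto\rho_1$ into $Y$, performs *moves* $Y\leftarrow Y\circ E$ with elementary $E$ until $Y$ is the table of the literal, and sets $W\leftarrow W\vee Y$. At the end of the clause it asserts that $W\equiv1$.

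There are only constantly many types of commands. After padding, number the commands $1,\dots,\lambda-1$, where $\lambda\ge4$ is even.

**Step 3: The game.** The vertices are the pairs $(c,\rho)\in\mathbb Z_\lambda\times\mathbb F_2^r$, and the side of a vertex is the parity of $c$. A label is intended to be $(T(\rho),Y(\rho),W(\rho))$ after command $c$. Let $E_c$ be the map of command $c$ if it is a move, and the identity otherwise. Join $(c,\rho)$ by a first edge to $(c-1,\rho)$ and by a second edge to $(c-1,E_c\rho)$. The graph is $4$-regular, with $V=\lambda2^{r-1}$.

The constraints are as follows.

- For a pointwise command, the first edge checks the new label against the old label and $\rho_1$.
- For a move, the first edge checks equality of the $T$- and $W$-components, and the second checks equality of the $Y$-components.
- For an assertion, the first edge checks equality of the labels, and the second checks that the old $W$-component is $1$.

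All other constraints, including those for $c=0$, are trivial. Each constraint is an equality between functions of the two labels with at most three output bits. If the two edges are parallel, we put the conjunction of their constraints on both. Every resulting constraint is satisfiable and has the form required in Section 2.3.

If $\xi\in\mathcal L$, the run of the program on a satisfying table satisfies all edges. Now take any labeling that violates $\nu$ edges, and compare it with the exact run started from its labels at $c=0$. In every layer, the $T$-component is wrong at no more than $\nu$ points. The same bound holds for $Y$, because a load only copies errors from $T$, a move only permutes errors, and each violated edge adds at most one.

Within a clause, $W$ is first reset, and each of the fewer than $\lambda$ literals contributes at most $\nu$ errors. Violated edges, including those of the assertion, account for at most $\nu$ further points. Hence the initial table $T$ violates each clause at no more than $\lambda\nu$ points. If $\xi\notin\mathcal L$, this forces $\nu\ge\eta2^r/\lambda$. There are $2\lambda2^r$ edges, so we may take $\gamma=\eta/(2\lambda^2)$.

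**Step 4: The encoding.** Code the vertex $(c,\rho)$ by the string $0^c10^{\lambda-c-1}\rho$. The header of an edge from $(c,\rho)$ to layer $c-1$ records the type of command $c$ (a special type for $c=0$), the parity of $c$, the bit $\rho_1$, whether the edge is the first or the second, and whether $E_c\rho=\rho$. These data determine its constraint.

An OBDD stores the header and then reads the interleaved endpoints. It checks that each of the two initial blocks contains a single $1$, and that these are at cyclically consecutive positions $c-1$ and $c$ on the correct sides. At position $c$ it compares the announced type and parity with the true ones, which are built into its transitions. Finally, it checks the relation between the two addresses and the remaining header bits. For an elementary map, this only requires remembering the first two bits and the most recent bits of each address. The width is therefore an absolute constant, and the OBDD is computable in polynomial time. ∎
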